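\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{In Dimension Three and Up, Only Weighted $L_p$ Norms\\
Allow Strict Balancing of All Irreducible Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix is strictly $\eps$-balanced in a given norm if the norm of each row
is within a factor $1+\eps$ of the norm of the matching column. Ostrovsky,
Rabani and Yousefi posed for an arbitrary norm the problem of reaching this
condition by a diagonal similarity, and solved it for the $L_p$ norms using
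Osborne's iteration. We determine the norms to which such a guarantee can be
extended.

For every $n\ge3$, all irreducible real $n\times n$ matrices can be strictly
$\eps$-balanced by positive diagonal similarities, for all $\eps>0$, if and
only if the norm is a weighted $L_p$ norm with $1\le p\le\infty$. For absolute
norms we prove more. The best ratio that can be guaranteed lies between
$\delta^c$ and $\delta$, where $\delta$ is the distortion between the norm and
the nearest weighted $L_p$ norm, and $c>0$ is a constant independent of $n$.

We also find the worst absolute and symmetric norms. For absolute norms the
best ratio is at most $\sqrt n$, and this is attained when $n$ is a square.
For symmetric norms it is at most $n^{1/4}$, and top-$k$ norms attain
$(1-o(1))n^{1/4}$. The lower bounds hold for every algorithm, because better
scalings do not exist.
\end{abstract}

\thispagestyle{empty}
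\newpage
\setcounter{page}{1}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Problem statement and motivation.}
Fix a norm $N$ on $\R^n$. A {\em scaling} of a real $n\times n$ matrix $A$ is
a matrix $DAD^{-1}$, where $D$ is diagonal with positive diagonal entries. To
balance $A$ is to find a scaling in which each row has the same norm as the
matching column. This is a standard preprocessing step for eigenvalue
computations, and it is usually carried out by Osborne's
iteration~\cite{Osborne}, which corrects one row-column pair at a time. A
scaling is an {\em $\alpha$-approximation} if the two norms in every pair
differ by a factor of at most $\alpha$. For $\alpha=1+\eps$ it is called
{\em strictly $\eps$-balanced}.

Ostrovsky, Rabani and Yousefi~\cite{ORY18} formulate this approximation
problem for an arbitrary norm, and point out that the iteration makes sense in
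any norm. They prove that a variant of it is a polynomial time approximation
scheme in $L_p$ for each fixed finite $p$. Schulman and Sinclair~\cite{SS} had
treated $p=\infty$. One might hope for the same guarantee in other familiar
norms. Examples are the top-$k$ norm, which adds the $k$ largest absolute
values and so interpolates between $L_\infty$ and $L_1$, and mixed norms on
blocks of coordinates. We ask which norms admit an approximation scheme, and
what approximation ratio is possible in the others.

\paragraph{Our results.}
Let $\beta(N)$ be the infimum of those $\alpha$ for which every irreducible
matrix has an $\alpha$-approximation in the norm $N$. No algorithm can
guarantee a ratio below $\beta(N)$, however long it runs. Let $\delta(N)$ be
the distortion between $N$ and the nearest weighted $L_p$ norm. A norm is
{\em absolute} if it is invariant under sign changes of the coordinates, and
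{\em symmetric} if it is also invariant under their permutations.

Our main result, Theorem~\ref{thm:main}, gives a universal constant $c>0$ such
that for all $n\ge3$ and all absolute norms on $\R^n$,
$$
\delta(N)^c\le\beta(N)\le\delta(N).
$$
For norms that are not absolute, the same holds with lower bound
$\min\{\delta(N),2\}^c$. In particular, $\beta(N)=1$ only for weighted $L_p$
norms. These reduce at once to unweighted $L_p$ norms, so the approximation
schemes of~\cite{ORY18,SS} already cover all the norms that can be covered.
The theorem also says that if every irreducible matrix can be strictly
$\eps$-balanced for a single sufficiently small $\eps$, then the norm is within
$1+O(\eps)$ of a weighted $L_p$ norm, with no loss depending on $n$. The
assumption $n\ge3$ is necessary. For $n=2$, equalizing the absolute values of
the two off-diagonal entries balances the matrix in every absolute norm.

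Theorem~\ref{thm:worst} determines how large $\beta$ can be. Every absolute
norm has $\beta\le\sqrt n$, with equality for a mixed $L_\infty(L_1)$ norm
when $n$ is a square. Every symmetric norm has $\beta\le n^{1/4}$, while the
top-$k$ norm has $\beta\ge\sqrt k$ as soon as $n\ge k^2+k$.

The diagonal is ignored in some treatments of balancing~\cite{ORY18} and
counted in others~\cite{JLL}. The statements above count it. We prove them
also for matrices with zero diagonal, with two changes. Norms are then compared
only on vectors that have a zero coordinate, since no other vector is a row or
a column, and our lower bound for the mixed norm drops by $1$.

\paragraph{Previous work.}
Osborne~\cite{Osborne} worked in $L_2$, and Parlett and Reinsch~\cite{PR}
extended his iteration to $L_p$. Eaves et al.~\cite{EHRS} characterized the
matrices that can be balanced in $L_1$, and Schneider and
Schneider~\cite{SchSch} solved the problem in $L_\infty$. Besides the bounds
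for strict balancing in~\cite{ORY18,SS}, there are bounds for a weaker,
averaged notion of balance. These were given by Ostrovsky et al.~\cite{ORY17},
and improved to near-linear time by Altschuler and Parrilo~\cite{AP} and by
Cai, Altschuler and Diakonikolas~\cite{CAD}. Cohen et al.~\cite{CMTV} and
Allen-Zhu et al.~\cite{ALOW} gave fast second-order algorithms. All of this
work concerns $L_p$ norms. We know of no earlier characterization of the norms
in which balancing is possible, and of no earlier lower bound on the
approximation ratio.

The closest results in spirit are characterizations of $L_p$ in Banach space
theory. Bohnenblust~\cite{Boh} characterized it, in dimension at least three,
by the property that the norm of a disjoint sum depends only on the norms of
the summands. Zippin~\cite{Zip} proved an isomorphic analog for infinite bases.
Aubrun and Nechita~\cite{AN} characterized it by permutation invariance and
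multiplicativity under tensor products. Our hypothesis is different. It
concerns a single dimension $n$, it is only approximate, and the resulting
estimate is uniform in $n$.

Several of our tools are borrowed. The entropy function of a norm comes from
Lozanovskii's factorization theorem~\cite{Loz}, and was developed by
Kalton~\cite{Kal} and by Odell and Schlumprecht~\cite{OS}. We use the
nonlinear Perron--Frobenius theorem of Gaubert and Gunawardena~\cite{GG}.
Lemma~\ref{lm:group} is an approximate form of Faddeev's grouping axiom for
entropy~\cite{Fad}, and the integration in Lemma~\ref{lm:two} adapts an idea
of Tverberg~\cite{Tve}. Lemma~\ref{lm:sym} uses the join in the majorization
lattice, on which Cicalese and Vaccaro~\cite{CV} studied entropy.

\paragraph{Our contribution.}
The analysis in~\cite{ORY18} rests on a convex potential whose minimizers are
the balanced scalings. A general norm comes with no such potential, and
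$\beta(N)$ depends on $N$ in a nonlinear way. Our first step makes the
dependence linear. An absolute norm has an entropy function $F$, which for
$L_p$ is Shannon's entropy divided by $p$. We show that $\ln\beta(N)$ is
exactly the largest amount by which the $F$-entropy rate of a stationary Markov
chain on $n$ states can change when time is reversed. Shannon's entropy rate
does not change at all.

It remains to show that if the change is always at most $\gamma$, then $F$ is
within $O(\gamma)$ of a multiple of Shannon's entropy plus a linear function.
Small chains give the usual axioms of entropy with error $O(\gamma)$. Applying
the axioms one coordinate at a time, however, would multiply the error by $n$.
We avoid this by comparing an arbitrary distribution with the uniform one in a
single step, through a coupling that has only $O(n)$ non-zero entries. The same
formula for $\beta$, together with an entropy inequality for the majorization
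order, gives the bound $n^{1/4}$ with leading constant $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. The standard basis is
$e_1,\dots,e_n$. Row $i$ and column $i$ of a matrix $A$ are written $a_{i,.}$
and $a_{.,i}$. For a non-negative vector or matrix, $|\cdot|$ is the sum of the
entries. A matrix is {\em irreducible} if the digraph of its non-zero
off-diagonal entries is strongly connected. We use freely that an absolute
norm is monotone in the absolute values of the coordinates, and that its dual
norm $N^*$ is absolute. A {\em weighted $L_p$ norm} is a norm
$\|x\|_{p,\omega}=\|(\omega_1x_1,\dots,\omega_nx_n)\|_p$, with
$1\le p\le\infty$ and all $\omega_j>0$.

We treat the two conventions about the diagonal together. In the {\em full
setting}, every vector and every matrix is {\em admissible}. In the {\em hollow
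setting}, a matrix is admissible if its diagonal is zero, and a vector is
admissible if it has a zero coordinate. Every definition and statement applies
to both settings unless it says otherwise.

\begin{definition}
The {\em imbalance} of an irreducible matrix $B$ in a norm $N$ is
$$
\rho_N(B)=\max_{i\in[n]}\ \max\left\{\frac{N(b_{i,.})}{N(b_{.,i})},
\frac{N(b_{.,i})}{N(b_{i,.})}\right\}.
$$
Put $\beta(N)=\sup_A\inf_D\rho_N(DAD^{-1})$, where $A$ ranges over irreducible
admissible real matrices and $D$ over positive diagonal matrices. The
{\em distortion} between two norms is
$$
\dist(N,N')=\max_x\frac{N(x)}{N'(x)}\cdot\max_x\frac{N'(x)}{N(x)},
$$
where $x$ ranges over non-zero admissible vectors. Put
$\delta(N)=\inf_{p,\omega}\dist(N,\|\cdot\|_{p,\omega})$.
\end{definition}

Restricting the last infimum to finite $p$ does not change it. Also,
$\delta(N)=1$ if and only if $N$ agrees with a weighted $L_p$ norm on
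admissible vectors. To see this, rescale a minimizing sequence so that it
converges to $N$ on admissible vectors. Then $\omega_j\to N(e_j)$, and $p$
converges in $[1,\infty]$ along a subsequence.

We rely on two known existence theorems.

\begin{lemma}[Eaves et al.~\cite{EHRS}]\label{lm:l1}
Every irreducible non-negative matrix has a scaling in which each row sum
equals the matching column sum.
\end{lemma}

\begin{lemma}[Theorem 2 in Gaubert and Gunawardena~\cite{GG}]\label{lm:gg}
Let $T:(0,\infty)^n\to(0,\infty)^n$ be order-preserving and homogeneous of
degree one. Draw an arc from $i$ to $j$ if $T_i(d)\to\infty$ when
$d_j\to\infty$ and the other coordinates equal $1$. If this digraph is strongly
connected, then $T$ has an eigenvector in $(0,\infty)^n$.
\end{lemma}

The first of these gives the easy half of the main theorem.

\begin{lemma}\label{lm:compare}
For all norms $N,N'$ we have $\beta(N)\le\dist(N,N')\,\beta(N')$. Moreover,
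$\beta(N)\le\delta(N)$.
\end{lemma}

\begin{proof}
The rows and columns of an admissible matrix $B$ are admissible, so
$\rho_N(B)\le\dist(N,N')\rho_{N'}(B)$. For finite $p$, the matrix $B$ is
balanced in $\|\cdot\|_{p,\omega}$ exactly when the matrix with entries
$(\omega_i\omega_j|b_{ij}|)^p$ is balanced in $L_1$. Hence
$\beta(\|\cdot\|_{p,\omega})=1$ by Lemma~\ref{lm:l1}.
\end{proof}

This bound is constructive. Given a finite $p$ and weights $\omega$, the
algorithm of~\cite{ORY18}, run on the entries $(\omega_i\omega_j|a_{ij}|)^p$,
yields a scaling of $A$ with imbalance at most
$(1+\eps)\dist(N,\|\cdot\|_{p,\omega})$.

For $z\in\R^n_+$ and an absolute norm $N$, define
$$
H(z)=\sum_j z_j\ln\frac{|z|}{z_j},\qquad
F_N(z)=\min\Big\{\sum_j z_j\ln\frac1{x_j}:\ x\ge0,\ N(x)\le1\Big\}.
$$
In all such sums, terms with $z_j=0$ are omitted. The minimum is finite, and it
is attained by compactness. We call $F_N$ the {\em entropy function} of $N$.
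Both functions are homogeneous of degree one, and $F_N(e_j)=\ln N(e_j)$. For
$N=\|\cdot\|_{p,\omega}$ the minimizer satisfies
$\omega_jx_j=(z_j/|z|)^{1/p}$ on the support of $z$, so
\begin{equation}\label{eq:Flp}
F_{\|\cdot\|_{p,\omega}}(z)=\frac1p H(z)+\sum_jz_j\ln\omega_j .
\end{equation}
The following properties are standard~\cite{Loz,Kal,OS}. We include their short
proof.

\begin{lemma}\label{lm:F}
Let $N$ be an absolute norm.
\begin{enumerate}[(a)]
\item For every non-zero $v\ge0$,
$\ \ln N(v)=\max_z\big\{F_N(z)+\sum_jz_j\ln v_j\big\}$, where $z$ ranges over
the probability vectors whose support is contained in that of $v$.
\item $F_N+F_{N^*}=H$. Both $F_N$ and $H-F_N$ are concave and continuous on
$\R^n_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The choice $x=v/N(v)$ shows that $F_N(z)\le\ln N(v)-\sum_jz_j\ln v_j$ for
every such $z$. Choose $y\ge0$ with $N^*(y)=1$ and $\langle y,v\rangle=N(v)$,
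and let $z_j=y_jv_j/N(v)$. If $x\ge0$ and $N(x)\le1$, then Jensen's inequality
gives $\sum_jz_j\ln(x_jN(v)/v_j)\le\ln\langle y,x\rangle\le0$. So equality
holds for this $z$.

(b) Let $|z|=1$. For non-negative $x,y$ in the unit balls of $N,N^*$, Jensen's
inequality gives $\sum_jz_j\ln(x_jy_j/z_j)\le0$. Thus
$F_N(z)+F_{N^*}(z)\ge H(z)$. Now let $x$ be a minimizer for $F_N(z)$. Put
$y_j=z_j/x_j$ on the support of $z$, and $y_j=0$ elsewhere. First-order
optimality says that $\langle y,x'\rangle\le\langle y,x\rangle=1$ for all
$x'\ge0$ with $N(x')\le1$. So $N^*(y)\le1$, which gives
$F_{N^*}(z)\le H(z)-F_N(z)$.

An entropy function is an infimum of linear functions, indexed by the strictly
positive vectors of the unit ball. It is therefore concave and upper
semicontinuous. Two upper semicontinuous functions with a continuous sum are
both continuous.
\end{proof}

Our lower bounds for absolute norms come from the following certificate.

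\begin{lemma}\label{lm:cert}
Let $N$ be absolute and $\alpha>0$. Suppose that a non-zero, non-negative,
admissible matrix $A$ satisfies $N(a_{i,.})\ge\alpha N(a_{.,i})$ for all $i$.
Then $\beta(N)\ge\alpha$.
\end{lemma}

\begin{proof}
Fix $0<\alpha'<\alpha$. The strict inequality $N(a_{i,.})>\alpha'N(a_{.,i})$
holds whenever row $i$ is non-zero. If row $i$ is zero, then so is column $i$.
Choose $h$ with a non-zero row, and for each zero row $i$ place a small
positive number at $(i,h)$. The strict inequality now holds for all $i$. It
still holds after we add a sufficiently small positive number to every
off-diagonal entry, which makes $A$ irreducible.

Given $D=\diag(d_1,\dots,d_n)$, choose $i$ with $d_i$ maximal. In passing from
$A$ to $DAD^{-1}$, no entry of row $i$ decreases and no entry of column $i$
increases. Hence $\rho_N(DAD^{-1})>\alpha'$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
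\section{Strict Balancing in General Norms}\label{sec:main}

This section proves that distance from the weighted $L_p$ norms forces
imbalance.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that for every $n\ge3$ and every norm
$N$ on $\R^n$,
$$
\min\{\delta(N),2\}^c\le\beta(N)\le\delta(N).
$$
If $N$ is absolute, then $\delta(N)^c\le\beta(N)\le\delta(N)$.
\end{theorem}

The case $\beta(N)=1$ is the characterization in the title.

\begin{corollary}
Let $N$ be a norm on $\R^n$, $n\ge3$. Every irreducible admissible matrix has a
strictly $\eps$-balanced scaling for every $\eps>0$ if and only if $N$ agrees
on admissible vectors with a weighted $L_p$ norm, $1\le p\le\infty$.
\end{corollary}

We prove the theorem through a sequence of lemmas. A {\em circulation} is a
non-negative $n\times n$ matrix $\mu$ with $|\mu_{i,.}|=|\mu_{.,i}|$ for all
$i$. For a function $G$ on $\R^n_+$, let
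$$
\Delta_G(\mu)=\sum_{i=1}^n\big(G(\mu_{i,.})-G(\mu_{.,i})\big).
$$
Transposing $\mu$ changes the sign of $\Delta_G(\mu)$. If $G$ is linear, then
$\Delta_G(\mu)=0$. Also $\Delta_H(\mu)=0$, because the rows and the columns
both contribute
$\sum_i|\mu_{i,.}|\ln|\mu_{i,.}|-\sum_{ij}\mu_{ij}\ln\mu_{ij}$.

\begin{lemma}\label{lm:formula}
If $N$ is absolute and $F=F_N$, then
$$
\ln\beta(N)=\max\{\Delta_F(\mu):\ \mu\text{ is an admissible circulation},\
|\mu|=1\}.
$$
\end{lemma}

\begin{proof}
We first show that $\ln\beta(N)\ge\Delta$, where $\Delta=\Delta_F(\mu)$ for a
given such $\mu$. By continuity of $F$, we may assume that all off-diagonal
entries of $\mu$ are positive. Put $\pi_i=|\mu_{i,.}|$. Let $X=(x_{ij})$ be a
matrix whose $j$-th column is a minimizer for $F(\mu_{.,j})$, chosen so that
$x_{ij}=0$ whenever $\mu_{ij}=0$. The numbers
$$
b_i=F(\mu_{i,.})+\sum_j\mu_{ij}\ln x_{ij}
$$
add up to $\Delta$. Consider the linear map
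$\xi\mapsto\big(\sum_j\mu_{ij}(\xi_j-\xi_i)\big)_{i\in[n]}$. Its kernel
consists of the constant vectors, as one sees by looking at a largest
coordinate of $\xi$. Since $\mu$ is a circulation, its image lies in the
subspace of vectors with sum zero, and therefore equals that subspace. So
there is a $\xi$ with
$$
\sum_j\mu_{ij}(\xi_j-\xi_i)=\pi_i\Delta-b_i\qquad\text{for all } i.
$$
The matrix $a_{ij}=x_{ij}\exp(\xi_j)$ is admissible, and
$\ln N(a_{.,i})\le\xi_i$. By Lemma~\ref{lm:F}(a),
$$
\pi_i\ln N(a_{i,.})\ge F(\mu_{i,.})+\sum_j\mu_{ij}(\ln x_{ij}+\xi_j)
=\pi_i(\Delta+\xi_i).
$$
Lemma~\ref{lm:cert} now gives $\ln\beta(N)\ge\Delta$.

For the converse, let $A$ be irreducible and admissible. As $N$ is absolute, we
may take $A\ge0$. Define
$$
T_i(d)=\left(\frac{N\big((a_{ji}d_j)_{j\in[n]}\big)}
{N\big((a_{ij}/d_j)_{j\in[n]}\big)}\right)^{1/2}.
$$
This map is order-preserving and homogeneous of degree one, and its digraph
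contains the arc $(i,j)$ whenever $a_{ji}>0$. By Lemma~\ref{lm:gg} it has a
positive eigenvector $d$. For $D=\diag(d)$ and $B=DAD^{-1}$ we have
$T_i(d)=d_i\,(N(b_{.,i})/N(b_{i,.}))^{1/2}$. Hence there is a $\lambda>0$ with
$N(b_{i,.})=\lambda N(b_{.,i})$ for all $i$. Transposing $B$ if necessary, we
may assume that $\lambda=\rho_N(B)$.

Let $P_i$ be a probability vector attaining the maximum in
Lemma~\ref{lm:F}(a) for $v=b_{i,.}$. Let $\pi$ be a stationary distribution of
the stochastic matrix with rows $P_i$, and put $\mu_{i,.}=\pi_iP_i$. This is an
admissible circulation with $|\mu|=1$, and Lemma~\ref{lm:F}(a) gives
$$
F(\mu_{i,.})=\pi_i\ln N(b_{i,.})-\sum_j\mu_{ij}\ln b_{ij},\qquad
F(\mu_{.,i})\le\pi_i\ln N(b_{.,i})-\sum_j\mu_{ji}\ln b_{ji}.
$$
Subtracting and summing over $i$ yields $\Delta_F(\mu)\ge\ln\lambda$.
\end{proof}

Lemma~\ref{lm:formula} leads us to study functions for which $\Delta_G$ is
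small.

\begin{definition}
Let $\gamma\ge0$. A function $G:\R^n_+\to\R$ is {\em $\gamma$-reversible} if it
is continuous and homogeneous of degree one, vanishes at $e_1,\dots,e_n$, and
satisfies $|\Delta_G(\mu)|\le\gamma|\mu|$ for every admissible circulation
$\mu$. It is {\em $\gamma$-flat} if, in addition, $|G(z)|\le\gamma|z|$ whenever
$z$ has at most two non-zero coordinates.
\end{definition}

Subtracting a multiple of $H$ preserves $\gamma$-reversibility. Rows and
columns with at most one non-zero entry contribute nothing to $\Delta_G$. In
the rest of this section, $O(\gamma)$ stands for a quantity whose absolute
value is at most a universal constant times $\gamma$. The constant never
depends on $n$.

\begin{lemma}\label{lm:group}
Let $G$ be $\gamma$-reversible, let $h,i,j$ be distinct, and let $s,t\ge0$. Let
$z\ge0$ satisfy $z_i=z_j=0$, and in the hollow setting also $z_h=0$. Then
$$
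G(z+se_i+te_j)=G(z+(s+t)e_j)+G(se_i+te_h)+O(\gamma)(|z|+s+t).
$$
\end{lemma}

\begin{proof}
Let $\mu_{h,.}=z+se_i+te_j$, $\ \mu_{.,h}=z+(s+t)e_j$ and $\mu_{ij}=s$, with
all other entries zero. This is an admissible circulation, and
$|\mu|\le3(|z|+s+t)$. Apart from row $h$ and column $h$, only
$\mu_{.,j}=se_i+te_h$ can have more than one non-zero entry. So the claim is
the inequality $|\Delta_G(\mu)|\le\gamma|\mu|$.
\end{proof}

\begin{lemma}\label{lm:two}
If $G$ is $\gamma$-reversible, then $G-\theta H$ is $O(\gamma)$-flat for some
$\theta\in\R$.
\end{lemma}

\begin{proof}
Write $f(s,t)=G(se_1+te_2)$. After subtracting a multiple of $H$ from $G$, we
may assume that $\int_0^1f(u,1-u)\,du=0$. By homogeneity,
\begin{equation}\label{eq:mean}
\int_0^af(u,a-u)\,du=0\qquad\text{for all }a\ge0 .
\end{equation}
Lemma~\ref{lm:group} with $z=0$ shows that moving one of the two entries of
$se_i+te_j$ to a third coordinate changes $G$ by $O(\gamma)(s+t)$. Since
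$n\ge3$, at most three such moves take any ordered pair of coordinates to
$(1,2)$. Thus
\begin{equation}\label{eq:relabel}
G(se_i+te_j)=f(s,t)+O(\gamma)(s+t)\qquad\text{for all }i\ne j .
\end{equation}
For $r,s,t\ge0$ with $r+s+t=1$, the matrix
$$
\begin{pmatrix}0&r+s&0\\ r&0&s+t\\ s&t&0\end{pmatrix},
$$
padded with zeros, is an admissible circulation with sum at most $3$. Together
with~\eqref{eq:relabel}, it gives
$$
f(r,s)+f(r+s,t)=f(s,t)+f(r,s+t)+O(\gamma).
$$
Fix $a,b\ge0$ with $a+b=1$. Substituting $(r,s,t)=(a-u,u,b)$ and
$(r,s,t)=(a,u,b-u)$, we get
\begin{align*}
f(a,b)&=f(u,b)+f(a-u,b+u)-f(a-u,u)+O(\gamma),&&0\le u\le a,\\
f(a,b)&=f(a,u)+f(a+u,b-u)-f(u,b-u)+O(\gamma),&&0\le u\le b.
\end{align*}
Integrate each line over its range and add the results. The second terms on the
right combine to $\int_0^1f(v,1-v)\,dv=0$. Each third term integrates to zero
by~\eqref{eq:mean}. Therefore
$$
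f(a,b)=\int_0^af(u,b)\,du+\int_0^bf(a,u)\,du+O(\gamma).
$$
Let $M=\max_{0\le u\le1}|f(u,1-u)|$, so that $|f(s,t)|\le M(s+t)$. Then
$$
|f(a,b)|\le M\left(\frac{a^2+b^2}2+2ab\right)+O(\gamma)
=M\left(\frac12+ab\right)+O(\gamma)\le\frac34M+O(\gamma).
$$
Hence $M=O(\gamma)$, and the lemma follows from~\eqref{eq:relabel}.
\end{proof}

Let $Z_h=\{z\in\R^n_+:z_h=0\}$. A {\em transfer} moves part or all of one
coordinate of a non-negative vector to another coordinate.

\begin{lemma}\label{lm:local}
Let $G$ be $\gamma$-flat, $h\in[n]$ and $z\in Z_h$.
\begin{enumerate}[(a)]
\item If $z'\in Z_h$ is obtained from $z$ by a transfer, then
$G(z')=G(z)+O(\gamma)|z|$. In the full setting this holds for every transfer
in $\R^n_+$.
\item If $z$ has $k$ non-zero coordinates, then $G(z)=O(\gamma)\,k|z|$.
\item If $i\ne h$ and $t\ge0$, then $G(z+te_i)=G(z)+O(\gamma)(|z|+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
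(a) Suppose that a positive amount moves between coordinates $i$ and $j$. Then
$h\notin\{i,j\}$. Merging coordinate $i$ into coordinate $j$ turns $z$ and $z'$
into the same vector. By Lemma~\ref{lm:group} and flatness, each merge changes
$G$ by $O(\gamma)|z|$. In the full setting, Lemma~\ref{lm:group} applies with
any $h\notin\{i,j\}$.

(b) Merge the non-zero coordinates one at a time, using (a).

(c) For $n=3$ this follows from (b). Otherwise choose distinct
$j,l\notin\{h,i\}$. In both $z$ and $z+te_i$, transfer the amounts $z_i$ and
$z_j$ from coordinates $i$ and $j$ to coordinate $l$. By (a), we may thus
assume that $z_i=z_j=0$. Let $\mu_{h,.}=z+te_i$, $\ \mu_{.,j}=z$,
$\ \mu_{ih}=t$ and $\mu_{jh}=|z|$, with all other entries zero. This is a
circulation with zero diagonal and sum $3|z|+2t$, and
$$
\Delta_G(\mu)=G(z+te_i)-G(z)-G(te_i+|z|e_j).
$$
The last term is $O(\gamma)(|z|+t)$ by flatness.
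\end{proof}

The bound in (b) grows with the size of the support. The next three lemmas
remove this dependence.

\begin{lemma}\label{lm:chain}
Let $G$ be $\gamma$-flat. Let $W$ be a non-negative $n\times n$ matrix, not
necessarily admissible, whose last row and last column are zero. Let $y$ and
$z$ be its vectors of row sums and column sums. Then
$$
G(y)+\sum_iG(w_{i,.})=G(z)+\sum_iG(w_{.,i})+O(\gamma)|W|.
$$
In particular, permuting the first $n-1$ coordinates of a vector $y\in Z_n$
changes $G$ by $O(\gamma)|y|$.
\end{lemma}

\begin{proof}
Let $W'$ be $W$ with its diagonal erased. Obtain $\mu$ from $W'$ by making $y$
the last row and $z$ the last column. For $i<n$, row $i$ and column $i$ of
$\mu$ both have sum $y_i+z_i-w_{ii}$. So $\mu$ is a circulation with zero
diagonal, and $|\mu|\le3|W|$. For $i<n$ we have
$$
\mu_{i,.}=w'_{i,.}+z_ie_n\in Z_i,\qquad w_{i,.}=w'_{i,.}+w_{ii}e_i\in Z_n .
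$$
Two applications of Lemma~\ref{lm:local}(c) give
$G(\mu_{i,.})=G(w_{i,.})+O(\gamma)(y_i+z_i)$, and the same holds for columns.
Substituting in $|\Delta_G(\mu)|\le3\gamma|W|$ proves the first claim. For the
second, given a permutation $\sigma$ of $[n-1]$, take $w_{i\sigma(i)}=y_i$ and
all other entries zero.
\end{proof}

Put $m=n-1$. For $k\in[m]$, let $u_k$ be the uniform probability vector on the
first $k$ coordinates. Write $g(k)=G(u_k)$ and $g(0)=0$.

\begin{lemma}\label{lm:overlay}
Let $G$ be $\gamma$-flat, let $l\in[m]$, and let $y$ be a probability vector
supported in $[l]$. Then
\begin{equation}\label{eq:overlay}
G(y)+\sum_iy_i\,g(\lfloor ly_i\rfloor)=g(l)+O(\gamma).
\end{equation}
In particular, for $1\le k\le l\le m$,
\begin{equation}\label{eq:log}
g(k)+g(\lfloor l/k\rfloor)=g(l)+O(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_l$ of lengths
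$y_1,\dots,y_l$, and also into consecutive intervals $J_1,\dots,J_l$ of length
$1/l$. For $i,j\le l$ let $w_{ij}$ be the length of $I_i\cap J_j$, and let all
other entries of $W$ be zero. The row sums are $y$ and the column sums are
$u_l$.

The matrix $W$ has at most $2l$ non-zero entries, and each non-zero column has
sum $1/l$. Lemma~\ref{lm:local}(b) therefore gives
$\sum_jG(w_{.,j})=O(\gamma)$.

Consider row $i$, and put $q=\lfloor ly_i\rfloor$. Its non-zero entries equal
$1/l$, except for at most two smaller ones. After at most one transfer between
those two, the row has $q$ entries equal to $1/l$ and at most one other
non-zero entry. Delete that entry and permute the coordinates. By
Lemma~\ref{lm:local}(a),(c) and Lemma~\ref{lm:chain},
$$
G(w_{i,.})=\frac ql\,g(q)+O(\gamma)y_i=y_i\,g(q)+O(\gamma)y_i .
$$
The second equality uses $0\le y_i-q/l\le1/l$, the bound $g(q)=O(\gamma)q$ from
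Lemma~\ref{lm:local}(b), and $q/l\le y_i$. Applying Lemma~\ref{lm:chain} to $W$
now gives~\eqref{eq:overlay}. The case $y=u_k$ is~\eqref{eq:log}.
\end{proof}

\begin{lemma}\label{lm:stable}
If $G$ is $\gamma$-reversible, then there is a $\theta\in\R$ such that
$G(z)=\theta H(z)+O(\gamma)|z|$ for every admissible $z\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:two}, we may subtract a multiple of $H$ and assume that $G$ is
$O(\gamma)$-flat. Then $g(1)=0$ and $g(2)=O(\gamma)$, so~\eqref{eq:log} gives
$g(l)=g(\lfloor l/2\rfloor)+O(\gamma)$ for $2\le l\le m$. Iterating, we find
that $\theta_1=g(m)/\ln m$ is $O(\gamma)$. On vectors with at most two non-zero
coordinates, $0\le H(z)\le|z|\ln2$. Hence $G-\theta_1H$ is still
$O(\gamma)$-flat. Replacing $G$ by this function, we may assume that $g(m)=0$.

Let $\Gamma=\max_{k\in[m]}|g(k)|$, and let $k$ attain the maximum. Put $k'=k$
if $k^2\le m$, and $k'=\lfloor m/k\rfloor$ otherwise. In both cases
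$1\le(k')^2\le m$ and $|g(k')|\ge\Gamma-O(\gamma)$. In the second case the
latter bound comes from~\eqref{eq:log} with $l=m$. Applying~\eqref{eq:log} to
$k'$ and $l=(k')^2$ gives
$$
\Gamma\ge|g((k')^2)|\ge2|g(k')|-O(\gamma)\ge2\Gamma-O(\gamma).
$$
So $\Gamma=O(\gamma)$. Now~\eqref{eq:overlay} with $l=m$ shows that
$G(z)=O(\gamma)|z|$ on $Z_n$.

If $z\in Z_h$ with $h\ne n$, transfer $z_n$ to a coordinate outside $\{h,n\}$.
The result lies in $Z_h\cap Z_n$, so Lemma~\ref{lm:local}(a) extends the bound
to $z$. In the full setting, one transfer takes any $z\ge0$ into $Z_n$, and the
same lemma applies.
\end{proof}

The last lemma reduces general norms to absolute ones. Products of vectors are
taken coordinatewise.

\begin{lemma}\label{lm:signs}
Let $N$ be a norm with $\beta(N)\le7/6$. The absolute norm
$\widetilde N(x)=\max_{\sigma\in\{\pm1\}^n}N(\sigma x)$ satisfies
$\dist(N,\widetilde N)\le\beta(N)^6$.
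\end{lemma}

\begin{proof}
Fix $\eps$ with $\beta(N)-1<\eps\le1$. We claim that for every admissible $v$
and every sign vector $\sigma$,
\begin{equation}\label{eq:signs}
N(v)\le N(\sigma v)+3\eps\widetilde N(v).
\end{equation}
Choose an index $h$, with $v_h=0$ in the hollow setting. Replacing $\sigma$ by
$-\sigma$ if necessary, assume that $\sigma_h=1$. By continuity, assume that
$v_j\ne0$ for all $j\ne h$. Let $A$ have row $h$ equal to $v$, column $h$ equal
to $\sigma v$, and zeros elsewhere. It is irreducible and admissible, so it has
a scaling $B=DAD^{-1}$ with $\rho_N(B)\le1+\eps$.

Put $t_j=d_h/d_j$. For $j\ne h$, row $j$ of $B$ is $(\sigma_jv_j/t_j)e_h$ and
column $j$ is $v_jt_je_h$. Thus $t_j^2$ and $t_j^{-2}$ are at most $1+\eps$, so
$t_j$ and $1/t_j$ are within $\eps/2$ of $1$. Row $h$ of $B$ is $tv$ and column
$h$ is $\sigma v/t$. Since $N\le\widetilde N$ and $\widetilde N$ is absolute,
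$$
N(v)-\tfrac\eps2\widetilde N(v)\le N(tv)\le(1+\eps)N(\sigma v/t)
\le(1+\eps)\left(N(\sigma v)+\tfrac\eps2\widetilde N(v)\right).
$$
This implies~\eqref{eq:signs}, and in the limit~\eqref{eq:signs} holds for
$\eps=\beta(N)-1\le1/6$. Taking $v=\sigma x$ and maximizing over $\sigma$ gives
$(1-3\eps)\widetilde N(x)\le N(x)\le\widetilde N(x)$ for admissible $x$.
Finally, $(1-3\eps)^{-1}\le1+6\eps\le(1+\eps)^6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lm:compare}. For the lower bound, first let $N$
be absolute. Put $\gamma=\ln\beta(N)$, $\ \omega_j=N(e_j)$, and
$$
G(z)=F_N(z)-\sum_jz_j\ln\omega_j .
$$
By Lemma~\ref{lm:formula}, applied to circulations and their transposes, $G$ is
$\gamma$-reversible. Lemma~\ref{lm:stable} gives a $\theta$ and a universal
constant $C$ such that $|G-\theta H|\le C\gamma$ on admissible probability
vectors.

By Lemma~\ref{lm:F}(b), $G$ and $H-G$ are concave. They vanish at
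$e_1,\dots,e_n$, so $0\le G\le H$. Hence replacing $\theta$ by the nearest
point of $[0,1]$ does not increase $|G-\theta H|$ anywhere. Make this
replacement, and let $p=1/\theta\in[1,\infty]$ and $N'=\|\cdot\|_{p,\omega}$.
By~\eqref{eq:Flp}, $|F_N-F_{N'}|\le C\gamma$ on admissible probability vectors.
Lemma~\ref{lm:F}(a) then gives $|\ln N(v)-\ln N'(v)|\le C\gamma$ for all
non-zero admissible $v$. Thus $\delta(N)\le\beta(N)^{2C}$.

Now let $N$ be arbitrary. If $\beta(N)>7/6$, then $\beta(N)>2^{1/5}$. Otherwise
Lemmas~\ref{lm:compare} and~\ref{lm:signs} give
$\beta(\widetilde N)\le\beta(N)^7$, and so
$$
\delta(N)\le\dist(N,\widetilde N)\,\delta(\widetilde N)\le\beta(N)^{6+14C}.
$$
The theorem follows with $c=1/(6+14C)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Worst Norms}\label{sec:worst}

We now determine how much imbalance an absolute or a symmetric norm can force.

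\begin{theorem}\label{thm:worst}
Let $n\ge3$.
\begin{enumerate}[(a)]
\item Every absolute norm on $\R^n$ has $\beta(N)\le\sqrt n$. Some absolute
norm has $\beta(N)\ge\lfloor\sqrt n\rfloor$ in the full setting and
$\beta(N)\ge\lfloor\sqrt n\rfloor-1$ in the hollow setting.
\item Every symmetric norm on $\R^n$ has $\beta(N)\le n^{1/4}$. If
$k^2+k\le n$, then the top-$k$ norm has $\beta(N)\ge\sqrt k$. Hence the
supremum of $\beta$ over symmetric norms is $(1-o(1))n^{1/4}$.
\end{enumerate}
\end{theorem}

The upper bound in (b) rests on the following inequality.

\begin{lemma}\label{lm:sym}
Let $N$ be symmetric and $F=F_N$. For all probability vectors $P,Q\in\R^n_+$,
$$
F(P)-F(Q)\le H(P)\left(1-\frac{H(Q)}{\ln n}\right).
$$
\end{lemma}

\begin{proof}
For $s\ge0$ let $\phi_P(s)=\sum_j\min\{P_j,s\}$. This function is concave and
piecewise linear. It starts at $0$, rises with integer slopes in $[n]$ until it
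reaches $1$, and is constant from then on. Conversely, every function with
these properties equals $\phi_S$ for a probability vector $S$: take $S_j$ to be
the length of the interval on which the slope is at least $j$. In particular,
there is an $S$ with $\phi_S=\min\{\phi_P,\phi_Q\}$.

The inequality $\phi_S\le\phi_P$ says that
$\sum_j(S_j-s)_+\ge\sum_j(P_j-s)_+$ for all $s\ge0$. This is equivalent to $S$
majorizing $P$, that is, to $P$ being a convex combination of permutations of
$S$ (see~\cite{MOA}). The same holds for $Q$. The functions $F$ and $H-F$ are
permutation invariant, and they are concave by Lemma~\ref{lm:F}(b). So
$F(Q)\ge F(S)$ and $H(P)-F(P)\ge H(S)-F(S)$. Together these give
\begin{equation}\label{eq:join}
F(P)-F(Q)\le H(P)-H(S).
\end{equation}

It remains to bound $H(S)$ from below. For $0<v<1$ put
$h_P(v)=\ln\big(v/\phi_P^{-1}(v)\big)$. The bounds on the slopes give
$0\le h_P\le\ln n$, and concavity of $\phi_P$ shows that $h_P$ is
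non-increasing. The substitution $v=\phi_P(s)$ gives
$$
\int_0^1h_P(v)\,dv=-1-\sum_j\int_0^{P_j}\ln s\,ds=H(P).
$$
Since $\phi_S^{-1}=\max\{\phi_P^{-1},\phi_Q^{-1}\}$ on $(0,1)$, we have
$h_S=\min\{h_P,h_Q\}\ge h_Ph_Q/\ln n$. Chebyshev's integral inequality for the
non-increasing functions $h_P$ and $h_Q$ now yields
$$
H(S)\ge\frac1{\ln n}\int_0^1h_P(v)h_Q(v)\,dv\ge\frac{H(P)H(Q)}{\ln n}.
$$
Substituting this in~\eqref{eq:join} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(a) By John's theorem~\cite{John}, the unit ball $K$ of a norm on $\R^n$
contains a unique ellipsoid $E$ of maximum volume, and $K\subseteq\sqrt nE$. If
the norm is absolute, uniqueness makes $E$ invariant under sign changes. So $E$
is the unit ball of a weighted $L_2$ norm, and
$\beta(N)\le\delta(N)\le\sqrt n$.

For the lower bound let $k=\lfloor\sqrt n\rfloor$. We may assume that $k\ge2$.
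Label $k^2$ of the indices by pairs $(i,j)\in[k]^2$. Group them into $k$ blocks
according to the first component, and let each remaining index be a block by
itself. Let $N(x)$ be the largest $L_1$ norm of a block of $x$. Let $A$ be the
adjacency matrix of the de Bruijn digraph, whose arcs are $(i,j)\to(j,l)$ for
$i,j,l\in[k]$, padded with zeros. Row $(i,j)$ has $k$ ones, all in block $j$,
so its norm is $k$. Column $(j,l)$ has $k$ ones in $k$ different blocks, so its
norm is $1$. Lemma~\ref{lm:cert} gives $\beta(N)\ge k$ in the full setting.
After the diagonal is erased, these rows have norm at least $k-1$ and these
columns have norm at most $1$. This gives the bound in the hollow setting.

(b) Let $N$ be symmetric, let $F=F_N$, and let $\mu$ be a circulation with
$|\mu|=1$. Put $\pi_i=|\mu_{i,.}|$, and for $\pi_i>0$ put
$P_i=\mu_{i,.}/\pi_i$ and $Q_i=\mu_{.,i}/\pi_i$. Since $\Delta_H(\mu)=0$, the
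sums $\sum_i\pi_iH(P_i)$ and $\sum_i\pi_iH(Q_i)$ have a common value $\eta$. By
Lemma~\ref{lm:sym},
$$
\Delta_F(\mu)=\sum_{i,j}\pi_i\pi_j\big(F(P_i)-F(Q_j)\big)
\le\eta\left(1-\frac\eta{\ln n}\right)\le\frac{\ln n}4 .
$$
Lemma~\ref{lm:formula} gives $\beta(N)\le n^{1/4}$.

Finally, let $N$ be the top-$k$ norm, with $k^2+k\le n$. Choose $k$ indices as
{\em hubs}, and give each hub $k$ further indices of its own as {\em leaves}.
Put an arc of weight $\sqrt k$ from each hub to each of its own leaves, and an
arc of weight $1$ from every leaf to every hub. The weighted adjacency matrix
has zero diagonal. The row of a hub has norm $k^{3/2}$, while its column has
$k^2$ ones and norm $k$. The row of a leaf has norm $k$, while its column has
norm $\sqrt k$. All other rows and columns are zero. Lemma~\ref{lm:cert} gives
$\beta(N)\ge\sqrt k$, and the choice $k=\lfloor\sqrt n\rfloor-1$ gives the
asymptotic statement.
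\end{proof}

\end{document}
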